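# Which Losses Reveal Their Hessian under Target Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

In least squares, noise added once to the targets makes the covariance of a batch gradient equal to the Hessian at every parameter, without changing its mean. We determine all losses for which such noise exists. The target space and the noise mechanism are arbitrary, provided that the empirical covariance is consistent uniformly over targets. The loss must be a convex quadratic plus a mixture of negative logarithms of affine functions, and every such loss works. In one dimension, this says exactly that the derivative of the loss is operator monotone. The logarithmic case gives a rule for counts at batch size $n$, "replace $y$ by $n\,\mathrm{Poisson}(y/n)$", under which one draw of noise tracks a non-constant Hessian. We also settle the approximate problem on $\mathbb R^d$: noise can match the Hessian within a factor $\kappa$ if and only if a constant matrix does. For ridge-regularised logistic regression, the best factor is exactly the condition number.

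## 1 Introduction

An optimiser that sees only gradients can learn about curvature from the way they fluctuate. Jamshidi, Haitsiukevich and Puolamäki (2026) showed how to arrange this in linear regression. Before training, one adds Gaussian noise of variance about $n$ to each target, where $n$ is the batch size. The empirical covariance $S_g(w)$ of $k$ batch gradients then estimates the Hessian, and their average still estimates the clean gradient.

An exact identity lies behind their result. For $L(w,y)=\|Xw-y\|^2/(2n)$ and $\tilde y=y+\mathcal N(0,nI)$,

$$
\mathbb E\,\nabla L(w,\tilde y)=\nabla L(w,y),\qquad \mathrm{Cov}\big(\nabla L(w,\tilde y)\big)=\nabla^2L(w,y) \tag{1}
$$

for all $w$ and all $y$. The noise does not depend on $w$, so one draw serves the whole run.

We ask which other losses allow this. Let $\Omega\subset\mathbb R^d$ be open and convex, translated so that $0\in\Omega$. A *loss* is a function $L(w,y)$ that is $C^2$ in $w\in\Omega$ and measurable in a target $y$ from any measurable space $\mathcal Y$. A *noise* is a Markov kernel $P$ on $\mathcal Y$. For $\tilde y\sim P(y,\cdot)$, write

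$$
H(w,y)=\nabla^2L(w,y),\qquad G(w,y)=\mathrm{Cov}\big(\nabla L(w,\tilde y)\big).
$$

**Definition 1.1 (Calibration).** Let $\kappa\ge1$. A noise is *$\kappa$-calibrated* if:

- **(C1)** $\mathbb E\,\nabla L(w,\tilde y)=\nabla L(w,y)$ for all $w,y$.
- **(C2)** $H(w,y)\preceq G(w,y)\preceq\kappa H(w,y)$ for all $w,y$.
- **(C3)** For each $w$ and $\epsilon>0$ there is a $k$ such that, for every $y$, the empirical covariance of $k$ independent noisy gradients satisfies $\|S_g(w)-G(w,y)\|_{\rm op}\le\epsilon(1+\|G(w,y)\|_{\rm op})$ with probability at least $1-\epsilon$.

A function $F$ is *$\kappa$-calibratable* if $F=L(\cdot,y_0)$ for some loss, on some target space, that has a $\kappa$-calibrated noise. We omit $\kappa$ when it equals $1$.

Here $y$ describes a whole batch. The noise may therefore depend on the inputs, correlate the samples, reweight them, or use an enlarged target space. Condition (C3) says that the number of batches needed does not depend on the targets. It prescribes no rate.

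**Problem (Losses that admit calibration).** Describe all calibratable functions.

The difficulty is that one random function must have the right gradient covariance at every point at once, and nothing is assumed about the form of that function. Two observations lead to the answer.

**Insight 1: Logarithms can be calibrated by reweighting.** The Hessian of $-\log(1+a^\top w)$ is the outer product of its gradient. Multiplying this function by a weight whose variance equals its mean therefore gives (1).

**Insight 2: Noise can be applied again.** A noisy target is a target. Repeating the noise gives a martingale of convex functions. After a change of measure and a normalisation, it converges to a random function that is calibrated by a random weight and a random linear term alone. Such a function solves a Riccati equation, and the original loss is an average of these solutions.

**Algorithmic Idea.** Split the loss into a quadratic part and a logarithmic part. Apply Gaussian noise to the first and Poisson resampling to the second, once, and use $S_g(w)$ as the Hessian at every iterate.

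**Our Contributions.** **(1)** We prove that the calibratable functions are exactly those that split in this way, and that calibration to arbitrary accuracy implies exact calibration (Theorem 5.1). **(2)** On $\mathbb R^d$ we describe the $\kappa$-calibratable functions for every $\kappa$ (Theorem 5.2). **(3)** For Poisson regression with the identity link, we show that $\widetilde O(d/\epsilon^2)$ batches recover the Hessian uniformly in $w$ (Theorem 4.3). **(4)** We decide the problem for several standard losses (Section 6). The main novelty is the necessity in (1) and (2), which covers all mechanisms in Definition 1.1 at once.

## 2 Related Work

**Target noise for least squares.** Jamshidi et al. (2026) is the closest work. It proves operator-norm guarantees for the squared loss and reports experiments on networks trained with that loss. Our (C1) and (C2) are the exact forms of its two insights. We know of no earlier classification of the losses to which the method extends.

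**Noise that depends on the parameter.** Curvature can be estimated by injecting noise into the backward pass (Chapelle and Erhan, 2011; Martens et al., 2012), or by sampling labels from the current model (Martens and Grosse, 2015). These methods handle general losses, but their noise is scaled or redrawn at each $w$. In generalised linear bandits, Kveton et al. (2020) perturb rewards with a fixed variance. Janz et al. (2024) scale the perturbation by the Fisher information at a preliminary estimate, and show that additive reward noise can be biased outside natural exponential families. Our results say when the dependence on a current estimate can be removed.

**Information identities.** The score covariance equals the expected Hessian at the true parameter of a well-specified model (Bartlett, 1953). This generally fails at other parameters or under misspecification (White, 1982; Kunstner et al., 2019). The Gaussian and Poisson families are also known as the natural exponential families with affine variance function (Morris, 1982). Section 3 is a computation of that kind. Our main theorem has no likelihood or parametric structure to start from.

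**Tools.** The identity in Insight 1 is familiar, and our Poisson weights are those of the Poisson bootstrap (Hanley and MacGibbon, 2006) at a lower rate. The integral representation of operator monotone functions is due to Löwner (1934). Our change of measure is size-biasing, as used for branching processes by Lyons et al. (1995). Running a martingale to decompose an object into simple pieces is also the principle of stochastic localisation (Eldan, 2013).

## 3 Warm-up: Losses Affine in the Target

We begin with a scalar prediction and a scalar target that enters linearly. This covers generalised linear models with any smooth link.

**Example 3.1.** Let $d=1$, let $\mathcal Y$ be a non-degenerate interval, and let $\partial_wL(w,y)=\alpha(w)-y\beta(w)$ with $\beta>0$. If (1) holds, then $\mathrm{Var}(\tilde y)=c_0+c_1y$ for constants $c_0,c_1$. If $c_1=0$, the loss is quadratic. Otherwise, for constants $c_2,c_3$,

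$$
\partial_wL(w,y)=c_3-\frac{y+c_0/c_1}{c_1w+c_2}.
$$

This is the Poisson loss $w-y\log w$, up to affine changes of variables and a linear term.

Larger target spaces give more examples. On $(-\pi/2,\pi/2)$, take $y=(a,b)$ with $a\ge0$ and

$$
L(w,y)=-a\log\cos w+bw .
$$

With independent $\tilde a\sim\mathrm{Poisson}(a)$ and $\tilde b\sim\mathcal N(b,a)$, the noisy gradient has variance $a\tan^2w+a$, which is the Hessian. We will see that the quadratic, the logarithm and the log-cosine are the only non-trivial limits in Insight 2.

## 4 Gradient Covariance Recovers the Hessian of Gaussian–Poisson Losses

Let $\Omega^\circ=\{a:1+a^\top w\ge0\text{ for all }w\in\Omega\}$. This set is compact, and the inequality is automatically strict because $\Omega$ is open.

**Definition 4.1.** A function $F$ on $\Omega$ is *Gaussian–Poisson* if

$$
F(w)=F(0)+b^\top w+\tfrac12w^\top Aw+\int\big[a^\top w-\log(1+a^\top w)\big]\,\nu(da), \tag{2}
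$$

where $A\succeq0$ and $\nu$ is a positive measure on $\Omega^\circ\setminus\{0\}$ with $\int\|a\|^2d\nu<\infty$. Equivalently,

$$
\nabla^2F(w)=A+\int\frac{aa^\top}{(1+a^\top w)^2}\,\nu(da). \tag{3}
$$

The class is closed under positive combinations. It is also closed under affine substitutions $w=w_0+Mv$ with $w_0\in\Omega$, which replace $a$ by $M^\top a/(1+a^\top w_0)$. Hence the choice of origin is immaterial, and batch losses of linear models inherit the property from their per-sample losses.

### 4.1 A Fixed Batch

Regard $y=(b,A,\nu)$ as the target in (2). Let $\tilde\nu$ be a Poisson random measure with intensity $\nu$, let $\xi\sim\mathcal N(0,A)$ be independent of it, and set

$$
\tilde y=\Big(b+\xi-\int a\,d(\tilde\nu-\nu),\ A,\ \tilde\nu\Big). \tag{4}
$$

**Theorem 4.2.** *The noise (4) is calibrated. If $h=\operatorname{tr}H(w,y)$ and $r$ is the distance from $w$ to the complement of $\Omega$, then*

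$$
\mathbb E\|S_g(w)-H(w,y)\|_F\le\sqrt{\frac{3h^2+h/r^2}{k}}+\frac hk .
$$

For least squares, (4) has the same effect as adding $\mathcal N(0,n)$ to each target. For the per-sample loss $x^\top w-y\log(x^\top w)$, it becomes

$$
\tilde y_i=n\cdot\mathrm{Poisson}(y_i/n), \tag{5}
$$

which uses neither the inputs nor the parameter.

### 4.2 Random Batches

When the batches differ, their clean gradients add a term of order $1/n$ to the covariance. Rule (5) then has the following guarantee. The model need not be well specified.

**Theorem 4.3.** *Let $B,R\ge1$. Suppose $y\ge0$, $\mathbb E[e^{y/B}\mid x]\le2$, and $\mathbb E\,e^{(u^\top x)^2/B}\le2$ for all unit $u$. Let $W\subset\{\|w\|\le R\}$ satisfy $\inf_{w\in W}x^\top w\ge1$ almost surely. Write*

$$
g^*(w)=\mathbb E\Big[\Big(1-\frac y{x^\top w}\Big)x\Big],\qquad H^*(w)=\mathbb E\Big[\frac{y\,xx^\top}{(x^\top w)^2}\Big]
$$

*for the population gradient and Hessian. Draw $k$ batches of $n$ i.i.d. samples and apply (5) once. There is a constant $C_0$, depending only on $B$, such that if $\epsilon,\delta\in(0,1)$ and*

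$$
n\ge C_0/\epsilon,\qquad k\ge C_0\,d\log^5(3kR/\delta)/\epsilon^2,
$$

*then, with probability at least $1-\delta$, the mean $\bar g$ and the covariance $S_g$ of the batch gradients satisfy*

$$
\sup_{w\in W}\|\bar g(w)-g^*(w)\|\le\epsilon,\qquad\sup_{w\in W}\|S_g(w)-H^*(w)\|_{\rm op}\le\epsilon .
$$

## 5 Recovery Fails for Every Other Loss

### 5.1 Exact Calibration

Our main result is that no other mechanism reaches further than (4).

**Theorem 5.1.** *For $F\in C^2(\Omega)$, the following are equivalent:*

1. *$F$ is calibratable.*
2. *$F$ is $\kappa$-calibratable for every $\kappa>1$.*
3. *$F$ is Gaussian–Poisson.*

*For $d=1$, they hold if and only if $F'$ is operator monotone on $\Omega$.*

In particular, calibration forces a $C^2$ loss to be analytic. The theorem also applies to arbitrarily small domains, so restricting to a neighbourhood of the optimum does not avoid it.

### 5.2 Calibration up to a Factor

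A preconditioner only needs to match the Hessian within a constant factor. For unconstrained parameters, this relaxation admits only the obvious examples.

**Theorem 5.2.** *A function $F\in C^2(\mathbb R^d)$ is $\kappa$-calibratable if and only if there is a constant matrix $A\succeq0$ with*

$$
\nabla^2F(w)\preceq A\preceq\kappa\nabla^2F(w)\quad\text{for all }w .
$$

Both theorems rest on one decomposition. For a positive semidefinite $(d+1)\times(d+1)$ matrix $Q$ and $p\in\mathbb R^d$, put $Q[p]=[\,I\ \ p\,]\,Q\,[\,I\ \ p\,]^\top$. If $(\eta,\theta)\in\mathbb R^d\times\mathbb R$ has covariance $Q$, then $\eta+\theta p$ has covariance $Q[p]$. Call a convex function $\psi$ with locally Lipschitz gradient *$\kappa$-elementary* if, for some such $Q$,

$$
\nabla^2\psi\preceq Q[\nabla\psi]\preceq\kappa\nabla^2\psi\quad\text{almost everywhere.} \tag{6}
$$

Thus a random linear term $\eta^\top w$ and a random weight $\theta$ already give $\psi$ the required gradient covariance.

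**Lemma 5.3 (Decomposition).** *If $F$ is $\kappa$-calibratable, there is a random $\kappa$-elementary function $\psi$ such that*

$$
F(w)=F(0)+w^\top\nabla F(0)+\mathbb E\,\psi(w)\quad\text{for all }w\in\Omega .
$$

### 5.3 The Assumptions Are Needed

Each example below lives on $\Omega=\mathbb R$ and includes a function with unbounded Hessian, which Theorem 5.2 would exclude.

**Without (C1).** Let $L=ae^{\lambda w}/\lambda$ with $a\ge0$ and $\lambda>0$. Put $\tilde\lambda=\lambda/2$, and choose $\tilde a$ uniformly from $\{0,2\sqrt{a\lambda}\}$. The gradient variance is $a\lambda e^{\lambda w}=H$. Condition (C3) holds because the centred noisy gradient is a multiple of a fair sign.

**Without (C3).** Let $L=w^4/12+aw^2/2+bw$ with $a>0$. Take $\tilde a$ Gamma with mean $a$ and variance $1$, and independently $\tilde b\sim\mathcal N(b,a)$. Then (1) holds with $G=H=w^2+a$. As $a\to0$, the variance is carried by ever rarer events.

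**With one target only.** If (1) is required at a single clean target, every $F$ with $F''>0$ qualifies: use $F\pm\int_0^w\sqrt{F''}$ with a fair sign. For $F\in C^3$, both noisy losses are convex exactly when $|F'''|\le2(F'')^{3/2}$. This is the self-concordance condition of Nesterov and Nemirovskii (1994).

## 6 Gradient-Only Applications

### 6.1 Preconditioning

Algorithm 1 of Jamshidi et al. (2026) injects noise once and then preconditions with $S_g(w)^{-1}$. With (5) in its first line, Theorem 4.3 supplies the gradient and Hessian for Poisson regression at every iterate in $W$, although the iterates depend on the noise. Logistic regression has no such rule.

**Corollary 6.1.** *Let $X\ne0$ have rows $x_1,\dots,x_n$, and let $\lambda\ge0$. The function*

$$
F(w)=\frac1n\sum_{i=1}^n\big[\log(1+e^{x_i^\top w})-y_ix_i^\top w\big]+\frac\lambda2\|w\|^2
$$

*is $\kappa$-calibratable on $\mathbb R^d$ if and only if $\lambda>0$ and*

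$$
\kappa\ge1+\frac{\|X^\top X\|_{\rm op}}{4n\lambda}.
$$

*For Poisson regression with the log link, no finite $\kappa$ is possible for any $\lambda$.*

The threshold is the global condition number of $F$, which a multiple of the identity already achieves.

### 6.2 Testing a Given Loss

**Corollary 6.2.**

1. *A calibratable function on an interval satisfies $2F''F''''\ge3(F''')^2$. Hence $\log(1+e^w)$, $\log\cosh w$ and $e^w$ are not calibratable on any interval.*
2. *A function with $F''(w)=w^{-q}$ is calibratable on $(0,\infty)$ if and only if $0\le q\le2$.*
3. *For $m\ge2$, the function $-\log\det$ is not calibratable on the positive definite $m\times m$ matrices, although its restriction to every line is.*

By part 2, the Hellinger loss $(\sqrt w-\sqrt y)^2$ and the entropy $w\log w$ are calibratable, using the measure-valued targets of (4). Pearson's loss $(y-w)^2/w$ with $y\neq0$ is convex but not calibratable.

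## 7 Conclusion and Future Work

Gaussian noise and Poisson resampling together calibrate every loss that can be calibrated. When the parameter is unconstrained, only quadratics remain, and approximate calibration does no better than a constant matrix.

Two questions are left open. On proper subdomains with $\kappa>1$, we prove only the necessary condition in Lemma 5.3. It would also be useful to know how the class grows when (C1) is allowed a small bias.

## A PRELIMINARIES

### A.1 Notation

Derivatives are taken in $w$, and $\|\cdot\|$ is the Euclidean norm. For gradients $g_1,\dots,g_k$ with mean $\bar g$, we set $S_g=\frac1k\sum_j(g_j-\bar g)(g_j-\bar g)^\top$. We write $\mathbb E[Z;E]$ for $\mathbb E[Z\mathbf 1_E]$, and $\|Z\|_{\rm SE}=\inf\{K>0:\mathbb Ee^{|Z|/K}\le2\}$. A function with locally Lipschitz gradient has a Hessian almost everywhere (a.e.), and this is also its distributional Hessian.

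### A.2 Useful Prior Results

**Theorem A.1** (Löwner, 1934; see Simon, 2019). *Let $\Omega\ni0$ be an open interval. Call $f$ operator monotone if $M\preceq N$ implies $f(M)\preceq f(N)$ for Hermitian matrices of any size with spectra in $\Omega$. This holds if and only if*

$$
f(w)=f(0)+\int_{\Omega^\circ}\frac w{1+aw}\,\mu(da)
$$

*for a finite positive measure $\mu$.*

**Theorem A.2** (Last and Penrose, 2017, Chapter 12). *Let $\tilde\nu$ be a Poisson random measure with $\sigma$-finite intensity $\nu$. The compensated integrals $\int f\,d(\tilde\nu-\nu)$ are linear in $f\in L^2(\nu)$ and centred, with covariances $\int f_1f_2\,d\nu$. For $f_i\in L^2(\nu)\cap L^4(\nu)$, their fourth joint cumulant is $\int f_1f_2f_3f_4\,d\nu$.*

**Theorem A.3** (Bernstein; Vershynin, 2018, Section 2.8). *If $Z_1,\dots,Z_k$ are i.i.d. with $\|Z_1\|_{\rm SE}\le K$ and $0<\eta\le K$, then their average differs from $\mathbb EZ_1$ by more than $\eta$ with probability at most $2e^{-ck\eta^2/K^2}$, where $c>0$ is absolute.*

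## B PROOFS

### B.1 Proof of Example 3.1

Write $v(y)=\mathrm{Var}(\tilde y)$. The second identity in (1) reads

$$
v(y)=\frac{\alpha'(w)}{\beta(w)^2}+y\Big(\frac1\beta\Big)'(w).
$$

Using two values of $y$, we see that both coefficients are constants, say $c_0$ and $c_1$. So $1/\beta=c_1w+c_2$ and $\alpha'=c_0\beta^2$. If $c_1=0$, then $\beta$ is constant and $\alpha$ is affine. Otherwise $\alpha=c_3-c_0\beta/c_1$. ∎

### B.2 Proof of Theorem 4.2

Since $\mathbb E\int\|a\|^2d\tilde\nu<\infty$, the triple $\tilde y$ is almost surely a valid target. Put $a_w=a/(1+a^\top w)$. The open ball of radius $r$ about $w$ lies in $\Omega$, so $1+a^\top w\ge r\|a\|$ and $\|a_w\|\le1/r$.

The gradient of (2) is $b+Aw+\int(a-a_w)\,d\nu$, where the integrand is $O(\|a\|^2)$. Therefore

$$
\Delta:=\nabla L(w,\tilde y)-\nabla L(w,y)=\xi-\int a_w\,d(\tilde\nu-\nu).
$$

By Theorem A.2, $\Delta$ is centred with covariance $A+\int a_wa_w^\top d\nu=H$. This proves (C1) and (C2). The same theorem gives

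$$
\mathbb E\|\Delta\|^4=h^2+2\|H\|_F^2+\int\|a_w\|^4d\nu\le3h^2+h/r^2 .
$$

For independent copies $\Delta_j$ we have $S_g=\frac1k\sum_j\Delta_j\Delta_j^\top-\bar\Delta\bar\Delta^\top$. The first term has mean squared Frobenius error at most $\mathbb E\|\Delta\|^4/k$, and $\mathbb E\|\bar\Delta\|^2=h/k$. This proves the stated bound. Since $h\le d\|H\|_{\rm op}$, Markov's inequality gives (C3). ∎

### B.3 Proof of Theorem 4.3

Constants $C$ depend only on $B$, and $C_0$ is chosen last. Put $\Lambda=\log(3kR/\delta)$. With $N_i\sim\mathrm{Poisson}(y_i/n)$, a noisy batch gradient is

$$
g(w)=\bar x-\sum_{i=1}^nN_i\frac{x_i}{x_i^\top w}.
$$

Conditioning on the data gives $\mathbb Eg=g^*$ and

$$
\mathrm{Cov}(g)=H^*+\frac1n\mathrm{Cov}\Big(\Big(1-\frac y{x^\top w}\Big)x\Big). \tag{7}
$$

The last term has norm at most $\sup_{\|u\|=1}\mathbb E[(1+y)^2(u^\top x)^2]/n\le C/n$.

*Truncation.* Let $N=\sum_iN_i$. For $n\ge2B$, Jensen's inequality gives $\mathbb Ee^{N_i}=\mathbb Ee^{(e-1)y_i/n}\le2^{2B/n}$, so $\mathbb Ee^N\le4^B$. For a unit vector $u$, put

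$$
Y_u=(u^\top\bar x)^2+\sum_i\mathbf 1\{N_i\ge1\}(u^\top x_i)^2 .
$$

The first term has exponential moment at most $2$ at $1/B$, by Jensen's inequality. Since $\mathbb P(N_i\ge1\mid x_i)\le B/n$, that of the second is at most $(1+2B/n)^n$. So $\|Y_u\|_{\rm SE}\le C$. Moreover, $(u^\top g)^2\le2(1+N)^2Y_u$, and hence $\mathbb E(u^\top g)^4\le C$.

Choose $1\le m\le C\Lambda$ with $\mathbb P(N>m)\le(\delta/3k)^2$, and let $\hat g=g\mathbf 1\{N\le m\}$. With probability at least $1-\delta/3$, no batch is truncated. By Cauchy–Schwarz, truncation changes the first two moments of $u^\top g$ by at most $C/k$.

*Covering.* Both $u^\top\hat g(w)$ and its square have sub-exponential norm at most $Cm^2$. Let $\eta=\epsilon/C'$ for a large constant $C'$. By Theorem A.3, at a fixed $(u,w)$ both empirical moments are within $\eta$ of their means, except with probability $4e^{-k\eta^2/(Cm^4)}$.

Let $Y$ be the sum of $Y_u$ over an orthonormal basis. Then

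$$
\|\hat g(w)\|^2\le Cm^2Y,\qquad\|\hat g(w)-\hat g(w')\|\le mY\|w-w'\|.
$$

So $u^\top\hat g(w)$ and its square are Lipschitz in $(u,w)$ with constant $Cm^2(1+Y)^{3/2}$. The mean of this constant is at most $Cm^2d^{3/2}$. With probability at least $1-\delta/3$, its average over the batches is at most $K=Cm^2d^{3/2}/\delta$.

Take an $(\eta/K)$-net of $S^{d-1}\times W$. Since $d\le k$ and $1/\epsilon\le k$, it can be chosen with at most $e^{Cd\Lambda}$ points. For $k\ge C_0d\Lambda^5/\epsilon^2$, the union bound over the net costs at most $\delta/3$.

Thus, with probability at least $1-\delta$, the first two empirical moments of $u^\top g(w)$ are within $3\eta+C/k$ of their means, for all $u$ and $w$. Since $|u^\top g^*|\le C$, both claims follow from (7). ∎

### B.4 Proof of Lemma 5.3

Let $F=L(\cdot,y_0)$, and let $P$ be $\kappa$-calibrated. By (C2), $\kappa H\succeq G\succeq0$. So

$$
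\phi_y(w)=L(w,y)-L(0,y)-w^\top\nabla L(0,y)
$$

is convex and non-negative. If $\phi_{y_0}=0$, take $\psi=0$. Assume from now on that $\phi_{y_0}\neq0$. We need three auxiliary lemmas.

**Lemma B.1 (Interior estimate).** *For all $w$ and $y$, we have $\mathbb E\phi_{\tilde y}(w)=\phi_y(w)$. If $\Omega$ contains the closed ball $\bar B(w,2r)$, then*

$$
\|H(w,y)\|_{\rm op}\le\frac{2\kappa}{r^2}\sup_{\bar B(w,2r)}\phi_y .
$$

*Proof.* We have $\phi_y(w)=\int_0^1w^\top(\nabla L(sw,y)-\nabla L(0,y))\,ds$ with a non-negative integrand. Tonelli's theorem and (C1) give the first claim.

For the second, let $(z_t)$ be the Markov chain with kernel $P$ started at $y$. Fix a unit vector $u$ and put $\chi_t(s)=u^\top\nabla L(w+su,z_t)$. For $s<s'$, the difference $\chi_t(s')-\chi_t(s)$ is a non-negative martingale. Fatou's lemma gives $\mathbb E\chi_t'(s)\le\chi_0'(s)$ for every $|s|\le r$. By Tonelli's theorem the two sides have the same integral, so they agree for a.e. $s$.

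By (C1) and (C2), the increment $\chi_{t+1}(s)-\chi_t(s)$ is conditionally centred, with conditional variance between $\chi_t'(s)$ and $\kappa\chi_t'(s)$. Hence

$$
\mathbb E\chi_t(s)^2\le\chi_0(s)^2+\kappa t\chi_0'(s)\ \text{ for all }s,\qquad\mathbb E\chi_t(s)^2\ge t\chi_0'(s)\ \text{ for a.e. }s .
$$

Each $\chi_t$ is monotone, so $\chi_t(s)^2\le\chi_t(-\rho)^2+\chi_t(\rho)^2$ whenever $|s|<\rho\le r$. Take expectations, divide by $t$ and let $t\to\infty$. This gives

$$
\chi_0'(s)\le\kappa\big(\chi_0'(-\rho)+\chi_0'(\rho)\big)
$$

for a.e. $|s|<\rho$, and by continuity for $s=0$. Averaging over $\rho\in(0,r]$,

$$
u^\top H(w,y)u\le\frac\kappa r\,u^\top\big(\nabla\phi_y(w+ru)-\nabla\phi_y(w-ru)\big).
$$

Finally, convexity and $\phi_y\ge0$ give $\pm u^\top\nabla\phi_y(w\pm ru)\le\phi_y(w\pm2ru)/r$. ∎

**Lemma B.2 (Uniform tails).** *Fix $w$ and $0<\epsilon<1/2$. Put $Z=\|\nabla L(w,\tilde y)-\nabla L(w,y)\|^2$ and $h=\mathbb EZ=\operatorname{tr}G(w,y)$. There is an $M$, independent of $y$, such that*

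$$
\mathbb E[Z;Z>Mh]\le(d+2)\,\epsilon\,(1+h).
$$

*Proof.* We may assume $h>0$. Take $k$ from (C3), and put $M=k/\epsilon$. For independent copies $Z_j$, with probability at least $1-\epsilon$,

$$
\frac1k\sum_jZ_j\ge\operatorname{tr}S_g\ge h-d\epsilon(1+h).
$$

By Markov's inequality, all $Z_j\le Mh$ with probability at least $1-\epsilon$. Taking the mean of $\frac1k\sum_jZ_j\mathbf 1\{Z_j\le Mh\}$ therefore gives

$$
\mathbb E[Z;Z\le Mh]\ge(1-2\epsilon)\big(h-d\epsilon(1+h)\big).
$$

Subtract this from $h$. ∎

**A compact set of normalised losses.** Choose a dense sequence $(v_i)$ in $\Omega$ and weights $\alpha_i>0$ such that

$$
T(y)=\sum_i\alpha_i\phi_y(v_i)\quad\text{satisfies}\quad T(y_0)=1 .
$$

By Lemma B.1, $\mathbb ET(\tilde y)=T(y)$. Also, $T(y)=0$ implies $\phi_y=0$.

Let $K_1\subset K_2\subset\cdots$ be compact convex neighbourhoods of $0$ in $\Omega$ whose interiors cover $\Omega$. Every compact subset of $\Omega$ lies in the convex hull of finitely many $v_i$. On that hull, convexity bounds $\phi_y$ by a constant times $T(y)$. Lemma B.1 therefore gives constants $C_m$ with

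$$
\sup_{w\in K_m}\|H(w,y)\|_{\rm op}\le\kappa C_mT(y)\quad\text{for all }y. \tag{8}
$$

In particular, for each $w$ there is a constant $C_w$ with

$$
\operatorname{tr}G(w,y)\le C_wT(y)\quad\text{for all }y. \tag{9}
$$

Fix $\bar\kappa\ge\kappa$. Let $D$ consist of the convex $C^1$ functions $\psi$ on $\Omega$ with $\psi(0)=0$ and $\nabla\psi(0)=0$, whose gradient is $\bar\kappa C_m$-Lipschitz on each $K_m$. We give $D$ the topology of locally uniform convergence of functions and gradients. It is convex and metrisable, and it is compact by the Arzelà–Ascoli theorem. Its construction depends only on $F$ and $\bar\kappa$. By (8), $\phi_y/T(y)\in D$ whenever $0<T(y)<\infty$.

**Lemma B.3 (Limits).** *Let $\psi_j\to\psi\ne0$ in $D$, let $\kappa_j\to\kappa$, and let $Q_j\succeq0$. Suppose that measurable matrix functions $G_j$ satisfy, a.e.,*

$$
\nabla^2\psi_j\preceq G_j\preceq\kappa_j\nabla^2\psi_j,\qquad G_j-Q_j[\nabla\psi_j]\to0 .
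$$

*Then $\psi$ is $\kappa$-elementary.*

*Proof.* The gradient of $\psi$ is continuous and non-constant. So we can choose $w_1,w_2$ at which the hypotheses hold and $\nabla\psi(w_1)\ne\nabla\psi(w_2)$. The matrices $G_j(w_i)$ are bounded, and hence so are $[\,I\ \ \nabla\psi_j(w_i)\,]Q_j^{1/2}$. Subtracting the cases $i=1,2$ shows that the last row of $Q_j^{1/2}$ is bounded. The other rows are then bounded too.

Pass to a subsequence with $Q_j\to Q$. Then $G_j\to Q[\nabla\psi]$ a.e., boundedly on compact sets. Also, $\nabla^2\psi_j\to\nabla^2\psi$ as distributions. Integrating the two inequalities against non-negative test functions and passing to the limit gives (6). ∎

**Proof of Lemma 5.3 (continued).**

*Step 1: the size-biased chain converges.* On $\{0<T<\infty\}$, define the Markov kernel

$$
P^*(y,dy')=\frac{T(y')}{T(y)}P(y,dy').
$$

Let $(y_t)$ be its chain started at $y_0$. Write $\mathbb E^*$ for its expectation and $\mathbb E_t^*$ for the expectation given time $t$. Put $T_t=T(y_t)$ and $\psi_t=\phi_{y_t}/T_t\in D$.

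Since $\phi_{y'}=0$ when $T(y')=0$, condition (C1) gives $\mathbb E_t^*\nabla\psi_{t+1}(w)=\nabla\psi_t(w)$. These martingales are bounded, so almost surely they converge at every $v_i$. By compactness, $\psi_t\to\psi$ in $D$. Bounded convergence gives $\mathbb E^*\nabla\psi=\nabla\phi_{y_0}$, and hence $\mathbb E^*\psi=\phi_{y_0}$.

The zero function is elementary, with $Q=0$. It remains to show that $\psi$ is $\kappa$-elementary almost surely on $\{\psi\ne0\}$.

We record two facts. First, $1/T_t$ is a non-negative supermartingale, so

$$
\inf_tT_t>0\quad\text{almost surely.} \tag{10}
$$

Second, choose a positive measurable function $\omega$ with $\int_\Omega\omega\sup_{f\in D}\|\nabla f\|^2<\infty$, and set

$$
V_t=\int_\Omega\mathbb E_t^*\|\nabla\psi_{t+1}(w)-\nabla\psi_t(w)\|^2\,\omega(w)\,dw .
$$

Martingale increments are orthogonal, so $\mathbb E^*\sum_tV_t<\infty$. Thus

$$
\sum_tV_t<\infty\quad\text{almost surely.} \tag{11}
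$$

*Step 2: the size grows slowly.* Let $(z_t)$ be the chain with the original kernel $P$, started at $y_0$. By (9) and $\mathbb ET(z_t)=1$, the increments of the martingale $\nabla\phi_{z_t}(v_i)$ have bounded second moments. The density of the first $t$ steps under $P^*$ telescopes to $T(z_t)$. Hence, for a constant $c_i$,

$$
\mathbb E^*\big[T_t\|\nabla\psi_t(v_i)\|^2\big]\le\mathbb E\|\nabla\phi_{z_t}(v_i)\|^2\le c_i(1+t).
$$

By Fatou's lemma, almost surely for every $i$,

$$
\liminf_{N\to\infty}\frac1{N^2}\sum_{t=N+1}^{2N}T_t\|\nabla\psi_t(v_i)\|^2<\infty .
$$

If $\psi\ne0$, then some $\nabla\psi(v_i)\ne0$, so $\liminf_NN^{-2}\sum_{t=N+1}^{2N}T_t<\infty$. By Cauchy–Schwarz,

$$
\sum_{t=N+1}^{2N}\frac1{T_t}\ge\frac{N^2}{\sum_{t=N+1}^{2N}T_t},
$$

and the right side does not tend to zero. Therefore $\sum_t1/T_t=\infty$. Together with (11), this gives

$$
\liminf_tT_tV_t=0\quad\text{almost surely on }\{\psi\ne0\}. \tag{12}
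$$

*Step 3: the noise becomes a linear term and a weight.* Fix a trajectory on which $\psi_t\to\psi\ne0$ and (10) and (12) hold. The $y_t$ are now deterministic. For each $t$, draw $\tilde y\sim P(y_t,\cdot)$ from the original kernel, write $\tilde T=T(\tilde y)$, and define

$$
Z_t(w)=\frac{\nabla L(w,\tilde y)-\nabla L(w,y_t)}{\sqrt{T_t}},\qquad R_t(w)=\frac{\nabla\phi_{\tilde y}(w)-\tilde T\,\nabla\psi_t(w)}{\sqrt{T_t}} .
$$

Directly from the definitions,

$$
Z_t(w)=Z_t(0)+\frac{\tilde T-T_t}{\sqrt{T_t}}\nabla\psi_t(w)+R_t(w). \tag{13}
$$

We have $R_t=0$ when $\tilde T=0$. The definition of $P^*$ gives

$$
\mathbb E_t^*\|\nabla\psi_{t+1}(w)-\nabla\psi_t(w)\|^2=\mathbb E\big[\|R_t(w)\|^2/\tilde T;\ \tilde T>0\big].
$$

Since $\mathbb E\tilde T=T_t$, Cauchy–Schwarz yields

$$
\int_\Omega\big(\mathbb E\|R_t(w)\|\big)^2\,\omega(w)\,dw\le T_tV_t .
$$

By (12), there is a subsequence along which $\mathbb E\|R_t(w)\|\to0$ for all $w$ in a set $\Omega'$ of full measure. We restrict to this subsequence.

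*Step 4: the covariances converge.* Choose $w_1\in\Omega'$ with $\nabla\psi(w_1)\ne0$. Put $p_t=\nabla\psi_t(w_1)$ and, for large $t$,

$$
\theta_t=\frac{p_t^\top\big(Z_t(w_1)-Z_t(0)\big)}{\|p_t\|^2}.
$$

By (13) at $w_1$, the difference $\theta_t-(\tilde T-T_t)/\sqrt{T_t}$ tends to zero in $L^1$. So, for every $w\in\Omega'$,

$$
Z_t(w)-Z_t(0)-\theta_t\nabla\psi_t(w)\to0\quad\text{in }L^1. \tag{14}
$$

For each fixed $w\in\Omega$, Lemma B.2 and (9) give

$$
\mathbb E\big[\|Z_t(w)\|^2;\ \|Z_t(w)\|^2>MC_w\big]\le(d+2)\,\epsilon\,(1/T_t+C_w).
$$

By (10), the variables $\|Z_t(w)\|^2$ are therefore uniformly integrable. The left side of (14) is a linear combination of $Z_t(w)$, $Z_t(0)$ and $Z_t(w_1)$ with bounded matrix coefficients. Its square is thus uniformly integrable, and (14) also holds in $L^2$.

Let $Q_t$ be the covariance of $(Z_t(0),\theta_t)$, and let $G_t(w)=\mathrm{Cov}(Z_t(w))=G(w,y_t)/T_t$. We have shown that $G_t-Q_t[\nabla\psi_t]\to0$ on $\Omega'$. By (C2), $\nabla^2\psi_t\preceq G_t\preceq\kappa\nabla^2\psi_t$. Lemma B.3 now shows that $\psi$ is $\kappa$-elementary. ∎

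The next two proofs use that the random function just constructed lies in $D$. Its mean then belongs to every closed convex subset of $D$ that contains it almost surely. Indeed, averages of independent copies converge to the mean at every $v_i$, and hence in $D$.

They also use the form of $Q[p]$. Let $\gamma$ be the last diagonal entry of $Q$. If $\gamma=0$, the last row of $Q$ vanishes and $Q[p]$ is constant. If $\gamma>0$, completing the square gives

$$
Q[p]=A+\gamma(p+b)(p+b)^\top \tag{15}
$$

for a vector $b$ and a matrix $A\succeq0$, the Schur complement of $\gamma$ in $Q$.

### B.5 Proof of Theorem 5.1

Theorem 4.2 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. For $d=1$, Theorem A.1 with $\mu=A\delta_0+a^2\nu$ identifies statement 3 with operator monotonicity of $F'$. It remains to prove $2\Rightarrow3$, and we may assume that $F$ is not affine. Let $\phi$ be $F$ minus its tangent at $0$.

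*Reduction to $\kappa=1$.* Build $D$ with $\bar\kappa=2$, and let $E_\kappa$ be the set of its $\kappa$-elementary members. These sets are nested and contain $0$. By Lemma B.3, they are closed and $\bigcap_{\kappa>1}E_\kappa=E_1$. For each $j\ge1$, Lemma 5.3 gives a probability measure on $E_{1+1/j}$ with mean $\phi$. Since $D$ is compact, a subsequence converges weakly. The limit has mean $\phi$ and gives full mass to each $E_{1+1/j}$, hence to $E_1$.

*Every $\psi\in E_1$ is Gaussian–Poisson.* We have $\nabla^2\psi=Q[\nabla\psi]$ a.e. The right side is continuous, so $\psi$ is $C^2$, and by iteration it is smooth. If $\gamma=0$, then $\psi$ is a convex quadratic. Otherwise use (15) and put

$$
U(w)=\exp\big(-\gamma(\psi(w)+b^\top w)\big).
$$

Then $U>0$, $U(0)=1$, and differentiation gives

$$
\nabla^2U=-\gamma AU,\qquad\nabla^2\psi=-\gamma^{-1}\nabla^2\log U .
$$

If $A=0$, then $U=1+a^\top w$ with $a\in\Omega^\circ$. So $\nabla^2\psi=\gamma^{-1}aa^\top/(1+a^\top w)^2$, which has the form (3).

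If $A\ne0$, symmetry of third derivatives gives $A_{ij}\partial_lU=A_{il}\partial_jU$ for all $i,j,l$. Thus $\nabla U$ is everywhere parallel to a fixed non-zero row of $A$. As $\Omega$ is convex, $U$ is a function of one linear form. The equation for $U$ then forces $\gamma A=aa^\top$ and $U=f(a^\top w)$, where $a\neq0$ and $f''=-f$. Hence

$$
U(w)=\frac{\cos(a^\top w+\tau)}{\cos\tau}\quad\text{for some }|\tau|<\frac\pi2 .
$$

Put $a_j=a/(\tau+(j+\frac12)\pi)$. The expansion $\sec^2s=\sum_{j\in\mathbb Z}(s+(j+\frac12)\pi)^{-2}$ gives

$$
\nabla^2\psi(w)=\frac1\gamma\sec^2(a^\top w+\tau)\,aa^\top=\frac1\gamma\sum_{j\in\mathbb Z}\frac{a_ja_j^\top}{(1+a_j^\top w)^2}.
$$

No $1+a_j^\top w$ vanishes on $\Omega$, because $U>0$. So $a_j\in\Omega^\circ$. Since also $\sum_j\|a_j\|^2<\infty$, this has the form (3).

*Averaging.* Consider the compact set $\mathcal S=\{(u,s)\in S^{d-1}\times[0,\infty):su\in\Omega^\circ\}$. A function $\psi\in D$ is Gaussian–Poisson if and only if

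$$
\nabla\psi(w)=\int_{\mathcal S}\frac{uu^\top w}{1+su^\top w}\,\mu(du,ds)
$$

for a finite positive measure $\mu$. The part of $\mu$ on $\{s=0\}$ represents $A$, and the rest is $\|a\|^2\nu$ in polar coordinates. The total mass of $\mu$ is $\operatorname{tr}\nabla^2\psi(0)$, which is bounded on $D$. For each $w$, the integrand is continuous on $\mathcal S$. By weak compactness of measures, the Gaussian–Poisson members of $D$ form a closed convex set. This set contains $E_1$, and therefore it contains $\phi$. ∎

### B.6 Proof of Theorem 5.2

If $A$ exists, take $L(w,y)=F(w)+y^\top w$ and $\tilde y=y+\mathcal N(0,A)$. Then (C1) and (C2) hold with $G=A$. The law of $S_g$ does not depend on $y$, so (C3) follows from the law of large numbers.

Conversely, we may assume that $F$ is not affine. Let $\psi\in D$ be $\kappa$-elementary on $\mathbb R^d$, and suppose that $\gamma>0$. Fix a unit vector $u$. By (6), (15) and Fubini's theorem, on almost every line in direction $u$ the locally Lipschitz function $\chi(s)=u^\top(\nabla\psi(w+su)+b)$ satisfies

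$$
\kappa\chi'\ge\gamma\chi^2\quad\text{a.e. on }\mathbb R .
$$

If $\chi(s_0)>0$, then $1/\chi$ is positive on $[s_0,\infty)$ and has derivative at most $-\gamma/\kappa$, which is impossible. Applying this to $-\chi(-s)$ excludes negative values too. So $\nabla\psi\equiv-b$ by continuity, and $\psi=0$.

Hence, for every $\kappa$-elementary $\psi\in D$, there is a constant matrix $A\succeq0$ with $\nabla^2\psi\preceq A\preceq\kappa\nabla^2\psi$ a.e. The members of $D$ with this property form a convex set. It is closed, because the matrices $A$ are uniformly bounded and the inequalities survive distributional limits. By Lemma 5.3, this set contains $F$ minus its tangent at $0$. Since $\nabla^2F$ is continuous, the inequalities hold everywhere. ∎

### B.7 Proof of Corollary 6.1

For all $w$,

$$
\lambda I\preceq\nabla^2F(w)\preceq\nabla^2F(0)=\lambda I+\frac{X^\top X}{4n}.
$$

If $v$ is orthogonal to no non-zero $x_i$, then $\nabla^2F(tv)\to\lambda I$ as $t\to\infty$. So the matrix in Theorem 5.2 exists if and only if $\nabla^2F(0)\preceq\kappa\lambda I$, which is the stated condition. With the log link, the Hessian $\lambda I+\frac1n\sum_ie^{x_i^\top w}x_ix_i^\top$ is unbounded, so no such matrix exists. ∎

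### B.8 Proof of Corollary 6.2

*Part 1.* By Theorem 5.1, $F''=\int(1+aw)^{-2}d\mu$ for a finite positive measure $\mu$. Hence $F'''=-2\int a(1+aw)^{-3}d\mu$ and $F''''=6\int a^2(1+aw)^{-4}d\mu$. Cauchy–Schwarz gives the inequality. It fails for $e^w$ because $2<3$. For the other two functions, $(\log F'')''<0$, that is, $F''F''''<(F''')^2$.

*Part 2.* Here the inequality reads $2q(q+1)\ge3q^2$, which forces $0\le q\le2$. The endpoints are the quadratic and the logarithm. For $0<q<2$, we have $w^{-q}=c_q\int_0^\infty s^{1-q}(w+s)^{-2}ds$ with $c_q>0$. This has the form (3) with the origin moved to $1$.

*Part 3.* On a line through a positive definite matrix, $-\log\det$ equals a constant minus $\sum_i\log(1+t\lambda_i)$, which is Gaussian–Poisson.

For the whole cone, place the origin at $I$ and use the trace inner product. Then $\Omega^\circ=\{a\succeq0:\operatorname{tr}a\le1\}$. Suppose that (3) holds. Fix a unit vector $v$ and put $z=v^\top av\in[0,1]$. The second derivative along $I+tvv^\top$ gives

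$$
\frac1{(1+t)^2}=\text{const}+\int\frac{z^2}{(1+tz)^2}\,\nu(da).
$$

Comparing the coefficients of $t$ and $t^2$ gives $\int z^3d\nu=\int z^4d\nu=1$. So $z\in\{0,1\}$ for $\nu$-almost every $a$, and $\nu\{z=1\}=1$. On $\Omega^\circ$, the equality $z=1$ forces $a=vv^\top$. Thus $\nu$ has an atom of mass one at every $vv^\top$. For $m\ge2$ there are infinitely many such matrices, all of norm one, which contradicts $\int\|a\|^2d\nu<\infty$. ∎
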